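# Learning to Precondition on Meshes: a near-linear time solver whenever a good multilevel preconditioner exists

Claude

*Autonomous unpublished manuscript*

## Abstract

Multigrid is fast once somebody supplies suitable coarse basis functions. This note shows that, on a mesh, the solver can supply them itself:

*if a good multilevel preconditioner exists, then one can be learned from the errors that the solver fails to remove.*

Let $A$ be an $n\times n$ positive definite matrix with condition number at most $K$, supported on a graph of fixed dimension $d$. Suppose some unknown multilevel preconditioner achieves condition number $\kappa$, and every ball meets at most $k$ of its basis functions that are wider than the ball's radius. Given $A$, the graph, and these bounds, a randomized algorithm builds a sparse matrix $C$ such that $CC^\top A$ has constant condition number. It uses $nk^2(\kappa\log(nK\kappa))^{O(d)}$ operations, which is near-linear when $k$, $\kappa$ and $\log K$ are polylogarithmic. The same holds if a good two-level Schwarz method exists at each scale, or if the local eigenvalues of $A$ obey a Weyl bound. Arithmetic is exact, and the logarithmic exponents are large.

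## 1 Introduction and background

The problem is

$$\min_{x\in\mathbb R^n}\ f(x):=\tfrac12x^\top Ax-b^\top x,$$

where $n\ge2$, $A$ is symmetric positive definite, and $\lambda_{\max}(A)/\lambda_{\min}(A)\le K$. I write $\langle x,y\rangle:=x^\top Ay$ and $\|x\|$ for the **energy** inner product and norm, and $|x|$ for the Euclidean norm. The error $u=x-x^\star$ satisfies $f(x)-f(x^\star)=\frac12\|u\|^2$.

The *mesh* is a given graph on $\{1,\dots,n\}$ with an edge wherever $A$ has a nonzero off-diagonal entry. Distances count edges. The ball of radius $\rho$ around $p$ is $B(p,\rho)$, and $\mathbb R^B$ is the space of vectors supported in $B$.

**Assumption 1 (dimension).** There are known constants $c_0,d\ge1$ such that, for all $\rho'\ge\rho>0$, a ball of radius $\rho'$ contains at most $c_0(\rho'/\rho)^d$ vertices at pairwise distances greater than $\rho$.

A $d$-dimensional grid with boundedly many unknowns per site is an example. Constants in $O(\cdot)$ depend only on $c_0$ and $d$.

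A *$\rho$-net* is a maximal set of vertices at pairwise distances greater than $\rho$. Assumption 1 has three immediate consequences.

- All degrees are $O(1)$.
- A ball of radius $\rho'$ is covered by at most $c_0(\rho'/\rho)^d$ balls of radius $\rho$.
- A $\rho$-net can be colored greedily with at most $c_0(\rho'/\rho)^d$ colors so that points of the same color are more than $\rho'$ apart.

### 1.1 Optimization with local corrections

An exact line search from $x$ along $y$ has contraction ratio

$$\frac{f(x^+)-f(x^\star)}{f(x)-f(x^\star)}=1-\frac{\langle u,y\rangle^2}{\|u\|^2\|y\|^2}.$$

Call $y$ *$h$-local* if every connected component of its support has diameter at most $h$. Such a direction corrects many small, separated regions at once.

Some errors resist every $h$-local correction. The second assumption limits their number.

**Assumption 2 (few slow directions).** There are $k,\kappa\ge1$ with the following property. For all $h,R\ge1$ and every ball $B$ of radius $Rh$, there is a subspace of $\mathbb R^B$ of codimension at most $kR^d$ in which every $u$ admits a nonzero $h$-local $y$ with

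$$\langle u,y\rangle\ge\kappa^{-1/2}\|u\|\|y\|.\tag{1}$$

In words, apart from about $k$ directions per region of size $h$, corrections of size $h$ achieve contraction ratio $1-1/\kappa$.

### 1.2 Multilevel preconditioning

A factor $C$ defines the preconditioned iteration $x\leftarrow x-CC^\top\nabla f(x)$. Call $C$ *$k$-multiscale* if, for every $h>0$, each ball of radius $h$ meets the supports of at most $k$ columns whose supports have diameter greater than $h$.

For example, the BPX preconditioner [BPX90] takes its columns from the nodal bases of nested grids and is $O(\log n)$-multiscale. The definition allows arbitrary entries and supports, and it does not require nested spaces. Write $\operatorname{cond}$ for the ratio of extreme eigenvalues.

**Proposition 1.** *Under Assumption 1, each of the following implies Assumption 2 with parameters $O(k)$ and $O(\kappa)$.*

1. *(Multilevel.) Some $k$-multiscale $C_\star$ has $\operatorname{cond}(C_\star C_\star^\top A)\le\kappa$.*
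2. *(Two levels at each scale.) For each $h\ge1$ there is a space $V_h$ whose restriction to any ball of radius $h$ has dimension at most $k$, and every $x$ splits as $x=v+\sum_jy_j$ with $v\in V_h$, each $y_j$ being $h$-local, and $\sum_j\|y_j\|\le\sqrt\kappa\|x\|$.*
3. *(Weyl bound.) For all $h,R\ge1$ and every ball $B$ of radius $Rh$, the principal submatrix $A_{BB}$ has at most $kR^d$ eigenvalues below $\lambda_{\max}(A)/(\kappa h^2)$.*

Condition 2 is the stable splitting condition of domain decomposition [TW05], with one $y_j$ per color of subdomains. The spaces $V_h$ at different scales may be unrelated. The proposition is proved in Section 3.

### 1.3 Learning to precondition

The principle in [Gao26] is that a slow step exposes a direction along which the space should be dilated. On a mesh, many regions can do this at once. Suppose the current preconditioner handles scale $h$. In each larger region, start from a random error and run $\nu$ iterations on the system $Ax=0$.

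- **Case 1.** The error disappears, so there is nothing to learn.
- **Case 2.** The error survives. Assumption 2 confines the survivors to a small space, up to a tiny remainder. Appending a basis of that space to $C$ dilates the metric along it.

The difficulty is repeating this across $L$ scales. In Case 1, the error was removed by $\nu$ applications of the old preconditioner. Nesting these applications costs $\nu^L$, while using a single application can lose a factor $\nu$ in the condition number bound at each level. The following observation avoids both losses.

*What the $\nu$ iterations add to the finer levels is, up to a factor of two, a sum of local covariances of nearly low rank.*

These covariances can be sampled by running the same iteration with noise. A few stored samples then replace the nested loop.

Put $\Lambda:=\kappa\log(nK\kappa)$. I count exact real arithmetic operations, including square roots and Gaussian draws.

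**Theorem 1.** *Under Assumptions 1 and 2, **Algorithm 1** (in the next section) takes $A$, the mesh, and $k,\kappa,K$, and uses*

$$O\big(nk^2\Lambda^{4d+1}\log^3n\big)$$

*operations. It returns a $w$-multiscale factor $C$ with at most $w$ nonzeros per row, where $w=O(k\Lambda^{2d}\log n)$. With probability at least $1-1/n$,*

$$\operatorname{cond}(CC^\top A)=O(1).$$

*On that event, for every $b$, a further $O(nw\log\frac1\varepsilon)$ operations reduce the optimality gap by a factor $\varepsilon\in(0,\frac12)$.*

**Theorem 2.** *Consider a sequence of matrices that satisfy Assumption 1 with fixed $c_0,d$ and have $\log K$ polylogarithmic in $n$. The following are equivalent.*

1. *There exist $k$-multiscale factors achieving condition number $\kappa$, with $k,\kappa$ polylogarithmic.*
2. *Assumption 2 holds with $k,\kappa$ polylogarithmic.*
3. *Factors as in 1, achieving constant condition number, can be computed from $A$ and the mesh in $n\operatorname{polylog}n$ operations with probability at least $1-1/n$.*

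Indeed, Proposition 1 gives $1\Rightarrow2$, Theorem 1 gives $2\Rightarrow3$, and $3\Rightarrow1$ is immediate.

Several ingredients come from earlier work. Learning a preconditioner from slow progress appears in [MON04] and [DH07], on which [Gao26] builds. Those methods learn dense directions one at a time. Building coarse spaces from slowly decaying test vectors is the idea behind adaptive and bootstrap multigrid [BFM+04, BBKL11].

The learning step below is a local randomized range finder [HMT11, BS18]. Compressing an operator at each scale is in the spirit of diffusion wavelets [CM06] and the sparsified squaring of [PS14]. The link between relaxation and Gaussian sampling is classical [GS89].

The closest guarantees that I know require more structure or more input.

- Near-linear Laplacian solvers [ST04, PS14] use diagonal dominance.
- Smoothed aggregation [VBM01] and gamblets [Owh17] start from given local functions with an approximation property.
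- Multilevel spectral domain decomposition [BSSS23] computes its coarse spaces from local element matrices, and its condition number bound deteriorates with the number of levels.
- Matrix-dictionary recovery [JLM+23] learns the weights of a given dictionary. Here the dictionary itself is unknown.

For general matrices on grids, classical nested dissection [LRT79] costs $O(n^{3/2})$ in two dimensions and $O(n^2)$ in three. To my knowledge, no near-linear bound was known under any of the conditions in Proposition 1 when only the matrix and its mesh are given.

## 2 A multilevel method learned from test vectors

Adjoints, norms and the order $\preceq$ of operators on $\mathbb R^n$ refer to the energy inner product. A factor $C$ maps Euclidean coefficients into $\mathbb R^n$, so $C^*=C^\top A$. One preconditioned step multiplies the error by $I-CC^*$.

An operator has *reach* $\rho$ if it enlarges supports by distance at most $\rho$. Vectors whose supports are at distance greater than $1$ are orthogonal. Hence, if every column of $C$ has support diameter at most $\rho$, then $CC^*$ has reach $\rho+1$.

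A linear map $F$ is *$(r,\eta)$-small* if its restriction to some subspace of codimension at most $r$ has norm at most $\eta$. This property is preserved by restricting $F$ to a subspace and by composing it with contractions on either side.

**Lemma 1.** *Let $F:(\mathbb R^m,|\cdot|)\to(\mathbb R^n,\|\cdot\|)$ be $(r,\eta)$-small, with $r\ge1$. Let $s=100r$, let $\Omega$ be an $m\times s$ standard Gaussian matrix, and set $Y=F\Omega/\sqrt s$. With probability at least $1-3e^{-r/2}$,*

$$\operatorname{dist}(Fg,\operatorname{range}Y)\le3\eta\sqrt n\,|g|\quad\text{for all }g,\tag{2}$$

$$\tfrac12FF^*-20n\eta^2I\preceq YY^*\preceq2FF^*+20n\eta^2I.\tag{3}$$

*Proof.* Split the singular value decomposition as $F=U_1\Sigma_1V_1^\top+U_2\Sigma_2V_2^\top$. Here $V_1$ has at most $r$ columns, $V_2$ has at most $n$, and $\Sigma_2$ has norm at most $\eta$. Put $\Omega_j=V_j^\top\Omega/\sqrt s$.

By [DS01, Theorem II.13], a standard Gaussian $q\times s$ matrix has largest singular value at most $\sqrt s+\sqrt q+t$. If $q\le s$, its smallest singular value is at least $\sqrt s-\sqrt q-t$. Each bound fails with probability at most $e^{-t^2/2}$.

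Take $t=\sqrt s/10$. With the stated probability, the singular values of $\Omega_1$ lie in $[0.8,1.2]$, and $\Omega_2$ has norm at most $1.2\sqrt n$.

For (2), take $a=\Omega_1^\dagger V_1^\top g$. Then $Fg-Ya=U_2\Sigma_2(V_2^\top g-\Omega_2a)$, whose norm is at most $\eta(1+1.5\sqrt n)|g|$.

For (3), the same bounds give, for every $u$,

$$0.8|F^*u|-2\eta\sqrt n\|u\|\le|Y^*u|\le1.2|F^*u|+2\eta\sqrt n\|u\|.$$

Move the error term in the first inequality to the other side. Square both inequalities using $(\alpha+\alpha')^2\le1.25\alpha^2+5\alpha'^2$. □

The parameters of the algorithm are

$$\beta=3+c_07^d,\qquad \eta=\frac1{24n^2\sqrt{K\kappa}},\qquad\delta=\frac1{40\beta\kappa},\qquad\nu=\Big\lceil\frac1\delta\log\frac1{\delta\eta}\Big\rceil,$$

$$\theta=16\nu,\qquad r=\lceil c_0k(4\theta^2)^d\rceil,\qquad s=100r.$$

Thus $\nu=O(\Lambda)$ and $s=O(k\Lambda^{2d})$. Let $h_i=\theta^{i-1}$, let $N_i$ be an $h_i$-net, and let $L$ be the first index with $h_L\ge n$. Then $L\le n$ and $L=O(\log n)$.

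**Algorithm 1. Learning a multiscale factor**

> **input** $A$, its mesh, and $k,\kappa,K$
>
> let $E_0=I$, and let $Z$ be a matrix with no columns
>
> **for** $i=1,\dots,L$
>
> 1. **Learn.** For each $p\in N_i$, draw $s$ standard Gaussian vectors supported in $B(p,2h_i)$ and apply $E_{i-1}E_{i-1}^*$ to them. Let $Q_p$ be an energy-orthonormal basis of the span of the results.
> 2. **Assemble.** Let $C_i=\beta^{-1/2}[\,Z,\ (Q_p)_{p\in N_i}]$ and $S_i=C_iC_i^*$. If $i=L$, **return** $C_L$.
> 3. **Smooth.** Let $G_i=(I-S_i)^\nu$ and $E_i=E_{i-1}G_i$.
> 4. **Compress.** Assign each nonzero column of $C_i$ to a point $p\in N_{i+1}$ within distance $h_{i+1}$ of its support. Call the resulting groups $C_{i,p}$. For each $p$, repeat the following $s$ times.
>    - Start from $z=0$.
>    - Perform $\nu$ steps $z\leftarrow(I-S_i)z+C_{i,p}g$, each with a fresh standard Gaussian $g$.
>    - Append the column $E_{i-1}z/\sqrt s$ to $Z$.
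>
> **end for**

The factors $C_i$ are stored as sparse matrices. The operators $S_i,G_i,E_i$ are only applied to vectors. Each $S_i$ is explicit, so applying $E_i=G_1\cdots G_i$ takes $i\nu$ preconditioned steps, with no nested loops.

### 2.1 Induction over scales

**Proof of Theorem 1 (correctness).** I show that, at the start of round $i$, the operator $E=E_{i-1}$ and the matrix $Z$ satisfy three invariants.

**(a) Locality.** $E$ is a contraction, and $E,E^*$ have reach $h_i/2$. Every column of $Z$ is supported in a ball of radius $2h_i$.

**(b) The stored columns represent the progress so far.** With $\gamma_i=20(i-1)n^2\eta^2$,

$$\tfrac14(I-EE^*)-\gamma_iI\preceq ZZ^*\preceq2(I-EE^*)+\gamma_iI.$$

**(c) Few directions survive.** For every ball $B$ of radius $2h_{i+1}$, the restrictions of $E$ and $EE^*$ to $\mathbb R^B$ are $(r,\eta)$-small in the energy norm.

For $i=1$, (a) and (b) are immediate. Part (c) holds because a ball of radius $2\theta$ has at most $c_0(4\theta)^d\le r$ vertices.

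Lemma 1 is used at most $2Ln$ times below. Each time, its map is determined before its Gaussian matrix is drawn. Since $r\ge\nu\ge120\log(24n^2)$, the probability of any failure is at most $6n^2e^{-r/2}\le1/n$. Assume that none occurs.

Suppose the invariants hold at round $i$. Write $h=h_i$, $S=S_i$, $G=G_i$ and $T=EE^*$. Let $\Pi_p=Q_pQ_p^*$ be the orthogonal projector onto the range of $Q_p$. Note that $\gamma_i\le20n^3\eta^2\le1$.

**Step 1. The preconditioner is bounded and local.** By (a), $Q_p$ is supported in $B(p,3h)$. Projectors belonging to net points more than $7h$ apart are therefore mutually orthogonal. Coloring the net gives $\sum_p\Pi_p\preceq c_07^dI$, and (b) gives $ZZ^*\preceq3I$. Hence

$$0\preceq S=\beta^{-1}\Big(ZZ^*+\sum_p\Pi_p\Big)\preceq I.\tag{4}$$

Every column of $C_i$ has support diameter at most $6h$, so $S$ has reach $7h$. It follows that $E_i=EG$ is a contraction. Both $E_i$ and $E_i^*$ have reach $h/2+7\nu h\le h_{i+1}/2$.

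**Step 2. The preconditioner accounts for every $h$-local correction.** I claim that, for every $u$ and every $h$-local $y$,

$$\langle u,y\rangle\le\Big(\sqrt{5\beta\langle u,Su\rangle}+\frac{\|u\|}{2\sqrt\kappa}\Big)\|y\|.\tag{5}$$

Split $y=(I-T)y+Ty$.

For the first part, $0\preceq I-T\preceq I$, and (b) gives $I-T\preceq4ZZ^*+4\gamma_iI$. By Cauchy–Schwarz,

$$\langle u,(I-T)y\rangle\le\big(2|Z^*u|+2\sqrt{\gamma_i}\,\|u\|\big)\|y\|.\tag{6}$$

For the second part, each component of the support of $y$ lies in some $B(p,2h)$ with $p\in N_i$. Assign each component to one such point and write $y=\sum_py_p$. Different components are not adjacent, so $\sum_p\|y_p\|^2=\|y\|^2$.

Give $\mathbb R^{B(p,2h)}$ the Euclidean norm. By (c), $T$ is $(r,\eta\sqrt{\lambda_{\max}(A)})$-small on this space. Thus (2) yields

$$\|(I-\Pi_p)Ty_p\|\le3\eta\sqrt{nK}\,\|y_p\|.$$

Using $\|Ty_p\|\le\|y_p\|$ and $\sum_p\|y_p\|\le\sqrt n\|y\|$, we get

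$$\langle u,Ty\rangle\le\Big[\Big(\sum_p\|\Pi_pu\|^2\Big)^{1/2}+3\eta n\sqrt K\,\|u\|\Big]\|y\|.\tag{7}$$

The main terms in (6) and (7) satisfy

$$2|Z^*u|+\Big(\sum_p\|\Pi_pu\|^2\Big)^{1/2}\le\sqrt{5\beta\langle u,Su\rangle}.$$

The error terms satisfy $2\sqrt{\gamma_i}+3\eta n\sqrt K\le12n^2\sqrt K\,\eta=1/(2\sqrt\kappa)$. This proves (5).

If $i=L$, every vector is $h$-local. Taking $y=u$ in (5) and using (4) gives

$$\frac1{20\beta}I\preceq S_L\preceq I,\tag{8}$$

which is the claimed condition number bound. From now on, let $i<L$.

**Step 3. Few directions survive the new iteration.** Let $B$ be a ball of radius $3h_{i+2}$. For $x\in\mathbb R^B$, the vector $u=Gx$ is supported in the concentric ball of radius $4h_{i+2}=4\theta^2h$.

Apply Assumption 2 to this larger ball, and require $u$ to lie in the subspace it provides. This imposes at most $k(4\theta^2)^d\le r$ linear conditions on $x$. For such $x$, (1) and (5) give

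$$\|u\|^2\le20\beta\kappa\langle u,Su\rangle=\frac1{2\delta}\langle u,Su\rangle.$$

On the other hand, $u=(I-S)^\nu x$. Splitting the spectrum of $S$ at $\delta$ gives

$$\langle u,Su\rangle\le\delta\|u\|^2+e^{-2\delta\nu}\|x\|^2.$$

Together these imply $\|u\|^2\le\delta^{-1}e^{-2\delta\nu}\|x\|^2\le\eta^2\|x\|^2$. Hence $G$ is $(r,\eta)$-small on every ball of radius $3h_{i+2}$.

Now $E_i=EG$ and $E_iE_i^*=E_iGE^*$. The contraction $E^*$ maps vectors supported in a ball of radius $2h_{i+2}$ into the concentric ball of radius $3h_{i+2}$. This proves (c) for round $i+1$.

**Step 4. Compression preserves the constants.** For $p\in N_{i+1}$, define

$$J_p(g_0,\dots,g_{\nu-1}):=\sum_{t=0}^{\nu-1}(I-S)^tC_{i,p}g_t.$$

The noisy iteration computes $J_p$ applied to a standard Gaussian vector. Since the groups partition the nonzero columns of $C_i$,

$$D:=\sum_pJ_pJ_p^*=\sum_{t=0}^{\nu-1}(I-S)^{2t}S.$$

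Telescoping gives $I-G^2=\sum_{t=0}^{\nu-1}(I-S)^{2t}(2S-S^2)$. By (4),

$$\tfrac12(I-G^2)\preceq D\preceq I-G^2.\tag{9}$$

In particular, each $J_p$ is a contraction. Its range is supported within distance

$$h_{i+1}+6h+7(\nu-1)h\le h_{i+1}+7\nu h$$

of $p$. So the ranges of both $J_p$ and $EJ_p$ are supported in $B(p,2h_{i+1})$. This completes (a) for round $i+1$.

By (c) for round $i$, the map $EJ_p$ is $(r,\eta)$-small. The columns appended for $p$ form the matrix $Y_p=EJ_p\Omega/\sqrt s$. Summing (3) over at most $n$ net points and using (9),

$$\tfrac14E(I-G^2)E^*-20n^2\eta^2I\preceq\sum_pY_pY_p^*\preceq2E(I-G^2)E^*+20n^2\eta^2I.$$

Finally, $E(I-G^2)E^*=EE^*-E_iE_i^*$. Adding the last display to (b) proves (b) for round $i+1$, with the same constants $\frac14$ and $2$. This completes the induction. □

### 2.2 Cost

**Proof of Theorem 1 (complexity).** The support bounds above hold whether or not the random events succeed. For any constant $c$, each vertex lies in $O(1)$ of the balls $B(p,ch_i)$ with $p\in N_i$. Therefore

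$$\sum_{p\in N_i}\#B(p,ch_i)=O(n).\tag{10}$$

In particular, greedy selection with breadth-first search constructs each net and its balls in $O(n)$ operations.

Every column of every $C_i$ belongs to a group of at most $s$ columns supported in a ball $B(p,3h_j)$, with $p\in N_j$ and $j\le i$. There are at most two such groups per pair $(j,p)$. Hence each row has $O(Ls)$ nonzeros.

Suppose a ball of radius $h$ meets a column from such a group whose support diameter exceeds $h$. Then $h<6h_j$, so $p$ is within $9h_j$ of the ball's center. There are $O(1)$ such points per level. The output is therefore $w$-multiscale with $w=O(Ls)=O(k\Lambda^{2d}\log n)$.

Store each $C_i$ by rows and by columns. Processing one test vector requires $O(L\nu)$ products with $A$, the stored factors, and their transposes. All vertices touched lie in $B(p,3h_i)$ during learning and in $B(p,2h_{i+1})$ during compression. Each product costs $O(w)$ per vertex of that ball.

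There are $s$ test vectors per ball. By (10), one round costs $O(sL\nu wn)$, which also covers the $O(s^2n)$ cost of orthonormalization. The total is

$$O(L^3\nu s^2n)=O\big(nk^2\Lambda^{4d+1}\log^3n\big).$$

By (8), each step $x\leftarrow x-C_LC_L^\top\nabla f(x)$ multiplies $\|u\|$ by at most $1-1/(20\beta)$. Such a step costs $O(nw)$, which gives the last claim. □

## 3 When the assumption holds

**Proof of Proposition 1.** Fix $h,R\ge1$ and a ball $B$ of radius $Rh$. Let $B'$ be the concentric ball of radius $2Rh$. For $u\in\mathbb R^B$, the product $\langle u,v\rangle$ depends only on the restriction of $v$ to $B'$. It suffices to consider $u\ne0$.

**Case 1. A multiscale factor exists.** Scale it so that $\kappa^{-1}I\preceq C_\star C_\star^*\preceq I$. Call a column *long* if its support has diameter greater than $h/4$. Covering $B'$ by balls of radius $h/4$ shows that it meets at most $c_0(8R)^dk$ long columns. Require $u\in\mathbb R^B$ to be orthogonal to them. Then $a=C_\star^*u$ vanishes on all long columns, and $|a|^2\ge\|u\|^2/\kappa$.

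Assign every other nonzero column to a point $p$ of an $h/4$-net so that its support lies in $B(p,h/2)$. Color the net with $\chi\le c_08^d$ colors so that points of the same color are more than $2h$ apart.

For some color, the corresponding part $a'$ of $a$ has $|a'|^2\ge|a|^2/\chi$. The vector $y=C_\star a'$ is $h$-local, with $\langle u,y\rangle=|a'|^2$ and $\|y\|\le|a'|$. Hence

$$\frac{\langle u,y\rangle}{\|y\|}\ge|a'|\ge\frac{\|u\|}{\sqrt{\chi\kappa}}.$$

**Case 2. A two-level splitting exists.** The restriction of $V_h$ to $B'$ has dimension at most $c_0(2R)^dk$. So orthogonality to $V_h$ imposes at most that many conditions on $u\in\mathbb R^B$. Split such a vector as $u=v+\sum_jy_j$, omitting zero terms. Then

$$\|u\|^2=\sum_j\langle u,y_j\rangle\le\sqrt\kappa\,\|u\|\max_j\frac{\langle u,y_j\rangle}{\|y_j\|}.\tag{11}$$

Thus one of the $y_j$ satisfies (1).

**Case 3. The Weyl bound holds.** Let $u$ lie in the span of the eigenvectors of $A_{BB}$ with eigenvalues at least $\lambda_{\max}(A)/(\kappa h^2)$. This space has codimension at most $kR^d$, and

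$$\lambda_{\max}(A)h^{-2}|u|^2\le\kappa\|u\|^2.\tag{12}$$

For $p$ in an $h/8$-net, define $t_p(q)=\max\{0,1-4\operatorname{dist}(p,q)/h\}$. At each vertex, $O(1)$ of these functions are nonzero and their sum is at least $\frac12$. Color the net with $O(1)$ colors so that points of the same color are more than $2h$ apart, and put

$$\omega_j=\frac{\sum_{p\text{ of color }j}t_p}{\sum_pt_p}.$$

The functions $\omega_j$ take values in $[0,1]$, sum to one, and change by $O(1/h)$ along an edge. Each pointwise product $y_j=\omega_ju$ is $h$-local.

To bound its energy, let $\phi=\omega_j/2$ and $\psi=\sqrt{1-\phi^2}$. Both change by $O(1/h)$ along an edge. Expanding gives the discrete IMS localization formula

$$\|\phi u\|^2+\|\psi u\|^2=\|u\|^2-\frac12\sum_{q,q'}A_{qq'}u_qu_{q'}\big[(\phi_q-\phi_{q'})^2+(\psi_q-\psi_{q'})^2\big].$$

Degrees are bounded and $|A_{qq'}|\le\lambda_{\max}(A)$. By (12), the last sum has absolute value $O(\kappa)\|u\|^2$. So $u=\sum_jy_j$ with $\sum_j\|y_j\|=O(\sqrt\kappa)\|u\|$, and the argument in (11) applies. □

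The result has limits. It is a complexity theorem in exact arithmetic, and I make no claim about rounding errors or practical speed. Its bound is polynomial in $\kappa$ with an exponent that grows with $d$. Methods built on long, thin supports, such as line smoothers, need not be multiscale with small $k$. Finally, the theorem does not cover all sparse systems: some classes that resemble Laplacians are as hard as general linear systems [KZ17].

## References

[BBKL11] A. Brandt, J. Brannick, K. Kahl, and I. Livshits. Bootstrap AMG. *SIAM J. Sci. Comput.*, 2011.

[BFM+04] M. Brezina, R. Falgout, S. MacLachlan, T. Manteuffel, S. McCormick, and J. Ruge. Adaptive smoothed aggregation (αSA). *SIAM J. Sci. Comput.*, 2004.

[BPX90] J. H. Bramble, J. E. Pasciak, and J. Xu. Parallel multilevel preconditioners. *Math. Comp.*, 1990.

[BS18] A. Buhr and K. Smetana. Randomized local model order reduction. *SIAM J. Sci. Comput.*, 2018.

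[BSSS23] P. Bastian, R. Scheichl, L. Seelinger, and A. Strehlow. Multilevel spectral domain decomposition. *SIAM J. Sci. Comput.*, 2023.

[CM06] R. R. Coifman and M. Maggioni. Diffusion wavelets. *Appl. Comput. Harmon. Anal.*, 2006.

[DH07] J. Dunagan and N. J. A. Harvey. Iteratively constructing preconditioners via the conjugate gradient method. In *STOC*, 2007.

[DS01] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[Gao26] W. Gao. Online Learning to Precondition I. Space dilation methods for linear systems. Blog post, March 2026.

[GS89] J. Goodman and A. D. Sokal. Multigrid Monte Carlo method. Conceptual foundations. *Phys. Rev. D*, 1989.

[HMT11] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[JLM+23] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.

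[KZ17] R. Kyng and P. Zhang. Hardness results for structured linear systems. In *FOCS*, 2017.

[LRT79] R. J. Lipton, D. J. Rose, and R. E. Tarjan. Generalized nested dissection. *SIAM J. Numer. Anal.*, 1979.

[MON04] R. D. C. Monteiro, J. W. O'Neal, and A. Nemirovski. A new conjugate gradient algorithm incorporating adaptive ellipsoid preconditioning. Report, Georgia Tech, 2004.

[Owh17] H. Owhadi. Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. *SIAM Review*, 2017.

[PS14] R. Peng and D. A. Spielman. An efficient parallel solver for SDD linear systems. In *STOC*, 2014.

[ST04] D. A. Spielman and S.-H. Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. In *STOC*, 2004.

[TW05] A. Toselli and O. Widlund. *Domain Decomposition Methods: Algorithms and Theory*. Springer, 2005.

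[VBM01] P. Vaněk, M. Brezina, and J. Mandel. Convergence of algebraic multigrid based on smoothed aggregation. *Numer. Math.*, 2001.
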